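# The oracle property of OEM is governed by the ℓ₃ norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In which norm must an initial estimator be accurate for the orthogonalising EM (OEM) algorithm, with the SCAD or MCP penalty, to converge to the oracle estimator on every design? We characterise the admissible initial errors up to a constant factor. When the orthogonalisation constant is at least $p^{1/3}$, the answer is the $\ell_2$ norm on the relevant variables and the $\ell_3$ norm on the others. No larger exponent works. Consequently, under three error moments, OEM started at least squares finds the oracle estimator once the signal is large compared with $p^{1/3}(n\gamma_p)^{-1/2}$, where $\gamma_p$ is the smallest design eigenvalue. Skewed errors, even bounded ones, make this cube-root rate unimprovable.

**KEYWORDS** Basin of attraction; non-convex penalty; oracle estimator; proximal gradient; skewed errors

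## 1. Introduction

Suppose that
$$y=X\beta+\varepsilon,\tag{1}$$
where $X$ is a fixed $n\times p$ matrix, standardised so that $\Sigma=X'X/n$ has unit diagonal. Let $\gamma_1$ and $\gamma_p$ be the largest and smallest eigenvalues of $\Sigma$, and write $\|\cdot\|$ for the Euclidean norm. We study the criterion
$$F(\theta)=\frac1{2n}\|y-X\theta\|^2+\sum_{j=1}^pP(|\theta_j|),\tag{2}$$
where $P(0)=0$ and, for a tuning parameter $b>0$,
$$P'(x)=\min\Big\{b,\frac{(ab-x)_+}{a-1}\Big\}\quad(a>2)\qquad\text{or}\qquad P'(x)=(b-x/a)_+\quad(a>1).$$
These are the SCAD penalty (Fan & Li, 2001) and the MCP (Zhang, 2010). The constant $a$ is fixed throughout.

Because (2) may have many local minima, the output of an algorithm depends on its starting point. Xiong, Dai, and Qian (2017) showed that the OEM algorithm, with orthogonalisation constant $d\ge\gamma_1$, converges to the oracle estimator from a sufficiently good start. Their conditions make the Euclidean initial error $o_P(b/d)$. For the ordinary least squares (OLS) start and errors with $r$ moments, they require
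$$\text{minimum signal}\ \gg\ b\ \gg\ \gamma_1\,p^{1/2+1/r}(n\gamma_p)^{-1/2}.\tag{3}$$

Other guarantees are of several kinds. Wang, Liu, and Zhang (2014) and Loh and Wainwright (2017) reach the oracle estimator by proximal gradient methods, of which OEM is one. They assume that the restricted curvature of the design dominates the concavity of the penalty. Nishiyama (2026) localises a related problem to an $\ell_1$ neighbourhood of a pilot estimator. Without curvature assumptions, the standard tool is Euclidean non-expansiveness (Combettes & Wajs, 2005), applied on a ball where the SCAD criterion is convex. For the OLS start it costs a factor $p^{1/2}$. By contrast, the local linear approximation (LLA) of Zou and Li (2008), which solves a weighted lasso at every step, needs only a sup-norm initial error of at most $b$ (Fan, Xue, & Zou, 2014, Theorem 1).

This leaves the whole range between $\ell_2$ and $\ell_\infty$, and we ask where in that range OEM lies. To our knowledge the question has not been considered. We obtain three answers.

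* The initial errors from which OEM succeeds on every design are described, up to constants, by one explicit functional. Its leading term on the irrelevant variables is the cube of the $\ell_3$ norm.
* For the OLS start with $r\ge3$, the factor $\gamma_1p^{1/2+1/r}$ in (3) can be replaced by $p^{1/3}$, with no sparsity assumption.
* The factor $p^{1/3}$ is necessary for skewed errors. Up to a logarithm, it remains necessary even if $b$ and $d$ are chosen after seeing the data.

Section 2 recalls the algorithm. Section 3 describes its basin of attraction, Section 4 treats the OLS start, and Section 5 contains closing comments. The Appendix holds the proofs.

## 2. The OEM algorithm

OEM (Xiong, Dai, Huling, & Qian, 2016) appends rows to $X$ until its Gram matrix is $ndI_p$, and regards the added responses as missing. With $h=1/d\le1$, the resulting iteration is
$$\beta^{(k+1)}=T\big(\beta^{(k)}+hf^{(k)}\big),\qquad f^{(k)}=X'(y-X\beta^{(k)})/n.\tag{4}$$
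We call $f^{(k)}$ the *score*. The map $T(x)=\arg\min_t\{(t-x)^2/2+hP(|t|)\}$ acts on each coordinate. The values $F(\beta^{(k)})$ are non-increasing.

Put $\bar a=a-1$ for SCAD and $\bar a=a$ for MCP, so that $\bar a>1$. We use the following elementary properties.

* $T$ is odd, non-decreasing and Lipschitz with constant $(1-h/\bar a)^{-1}$.
* $T(x)=0$ for $|x|\le hb$. For $x>hb$, $T$ inverts the strictly increasing map $t\mapsto t+hP'(t)$.
* $(b-t)_+\le P'(t)\le b$ and $|T(x)-x|\le hb$. Also, $T(x)=x$ exactly when $x=0$ or $|x|\ge ab$.

## 3. Main results

Let $S$ be the support of $\beta$, $N$ its complement, $p_1=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Variables in $N$ are called null. Assume that $X_S$ has full column rank. The oracle estimator is given by $\hat\beta^*_S=(X_S'X_S)^{-1}X_S'y$ and $\hat\beta^*_N=0$. Put $g=X_N'(y-X\hat\beta^*)/n$, and for $z\in\mathbb R^p$ define
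$$\Phi(z)=\|z_S\|^2+\frac{\|z_N\|_3^3}{b}+\frac{\|z_N\|^2}{d}.\tag{5}$$

Our first theorem is deterministic and allows any $n$, $p$ and $d\ge\gamma_1$.

**Theorem 3.1.** *Suppose that*
$$\|g\|_\infty\le b/10,\qquad \min_{j\in S}|\hat\beta_j^*|\ge(a+1)b.\tag{6}$$
*If $\Phi(\beta^{(0)}-\hat\beta^*)\le10^{-5}b^2$, then $\beta^{(k)}\to\hat\beta^*$, and $\beta^{(k)}$ has support $S$ for every $k\ge4d$.*

Condition (6) says that the oracle estimator is a fixed point of (4), with a margin. The converse below holds for each individual error vector, after two variables are added.

**Theorem 3.2.** *There is a constant $C=C(a)$ with the following property. Let $d\ge3$ and $\beta_{\min}\ge(a+1)b$, and let $z\in\mathbb R^p$ satisfy*
$$\|z\|_\infty\le b/20,\qquad\Phi(z)\ge Cb^2.$$
*Append the coordinates $(-(a+1)b,\,0)$ to $\beta$ and $(0,0)$ to $z$. For every $n\ge p+2$ there is a standardised $n\times(p+2)$ design, with eigenvalues in $[1/(8a+8),\,d]$, on which OEM fails for the noiseless response $y=X\beta$. Specifically, (6) holds, but from the start $\beta+z$ the last coordinate exceeds $ab$ for all $k\ge d$.*

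**Remark 3.1.** The user may always choose $d\ge p^{1/3}$. Hölder's inequality then gives $\|z_N\|^2/d\le\|z_N\|_3^2$, so Theorem 3.1 applies whenever the initial error satisfies
$$\|z_S\|+\|z_N\|_3\le b/400.$$
For $q>3$ and any $c>0$, take $z_S=0$ and all entries of $z_N$ equal to $cb|N|^{-1/q}$. Then $\|z\|_q=cb$, while $\Phi(z)/b^2\to\infty$ as $|N|\to\infty$. Thus no $\ell_q$ ball with $q>3$ and radius proportional to $b$ works, however large $d$ is. Note also that increasing $d$ enlarges the region in Theorem 3.1, whereas it shrinks the radius $b/d$ of Xiong et al. (2017).

**Remark 3.2.** The exponent has a heuristic explanation. Measure time by $k/d$. A group of $m$ null coordinates of size $\delta$ survives for time $\delta/b$ and carries penalty $mb\delta$. Converted into squared error, this penalty can produce a score of order $(mb\delta)^{1/2}$ on one other variable. That variable then moves by $(m\delta^3/b)^{1/2}$.

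The statistical results use the following assumption.

**Assumption 3.1.** The errors are i.i.d. from a fixed law with mean zero and $E|\varepsilon_1|^r<\infty$, where $r\ge2$.

**Corollary 3.1.** *Under Assumption 3.1, suppose that $\beta_{\min}\ge(a+2)b$, $\sqrt n\,b/p^{1/r}\to\infty$ and $nb^2\lambda_{\min}(\Sigma_{SS})/p_1\to\infty$. If $\Phi(\beta^{(0)}-\beta)=o_P(b^2)$, then the conclusions of Theorem 3.1 hold with probability tending to one.*

The initial estimator need not be consistent in the Euclidean norm. Errors of order $n^{-1/2}$ in every coordinate vanish in $\ell_2$ only if $p=o(n)$, but they vanish in $\ell_3$ if $p=o(n^{3/2})$.

## 4. The $n>p$ case

In this section $\gamma_p>0$ and $\beta^{(0)}$ is the OLS estimator.

**Theorem 4.1.** *Let Assumption 3.1 hold with $2<r\le3$. For any non-random $b$ and $d$ with $\beta_{\min}\ge(a+2)b$ and $d\ge\gamma_1$,*
$$\Pr\big(\beta^{(k)}\not\to\hat\beta^*\big)\le C(a,r)\,\frac{p\,E|\varepsilon_1|^r}{(n\gamma_pb^2)^{r/2}}.$$

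With three moments it therefore suffices that
$$\beta_{\min}/(a+2)\ \ge\ b\ \gg\ p^{1/3}(n\gamma_p)^{-1/2}.\tag{7}$$
Neither $\gamma_1$ nor $p_1$ appears. One might expect further moments to lower the exponent to $1/r$. They do not.

**Theorem 4.2.** *Let Assumption 3.1 hold with $r=3$, and suppose that $E(\varepsilon_1|\varepsilon_1|)\ne0$. Let $p\to\infty$ with $n\ge2p$. The following hold for all large $n$.*

*(i) There is $c>0$, depending only on $a$ and the error law, with this property. If $\sqrt n\,b\to\infty$ and $b\le cp^{1/3}n^{-1/2}$, there are standardised designs with $\gamma_p\ge c$ and coefficients with $p_1=1$ and $\beta_{\min}=(a+2)b$ for which*
$$\Pr\big(\text{for every }d\ge\gamma_1,\text{ a null coordinate of }\beta^{(k)}\text{ exceeds }ab\text{ for all }k\ge d\big)\to1.$$

*(ii) Let $0<\gamma_*\le p^{-1/3}$ and $s_n=o\{(p/\log p)^{1/3}(n\gamma_*)^{-1/2}\}$. There are standardised designs with $\gamma_p\ge\gamma_*$ and coefficients with $p_1=O(\log p)$ and $\beta_{\min}\ge s_n$ for which*
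$$\Pr\big(\beta^{(k)}\to\hat\beta^*\text{ for some }b>0\text{ and some }d\ge\gamma_1\big)\to0.$$

Part (i) shows that the order of $b$ in (7) is sharp. Part (ii) shows that retuning can lower the required signal by at most a factor $(\log p)^{1/3}$ in the worst case.

**Remark 4.1.** The skewness condition holds for every centred Bernoulli law with success probability in $(0,1)\setminus\{1/2\}$. For such errors, take $b\gg(\log p/n)^{1/2}$ in part (i). Hoeffding's inequality and Theorem 1 of Fan et al. (2014) show that one LLA step from OLS returns $\hat\beta^*$ with probability tending to one. OEM has the same start and the same criterion, and never increases that criterion, yet it selects a wrong model.

## 5. Concluding remarks

OEM can gather many small initial errors into one large error, and the functional (5) measures the worst case of this effect. For the OLS start, skewness supplies the mechanism. Positive and negative errors take different times to be thresholded away, so their accumulated effects do not cancel.

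The lower bounds concern specially constructed designs, and Theorem 4.2 makes no claim about symmetric errors. We have not optimised the numerical constants. The proof of Theorem 3.1 does use the smallness of $\|g\|_\infty/b$, and we do not know whether the exponent 3 persists for every value of this ratio below one.

## Appendix: Proofs

Put $A=h\Sigma$ and $M=I-A$. Both are positive semidefinite, and $A_{jj}=h$. Write $\|v\|_G^2=v'Gv$.

**Lemma A.1.** *Let $0<\kappa\le1/4$, $|z|\le\kappa b$, $|f|\le\kappa b$ and $z^+=T(z+hf)$. Then $zz^+\ge0$ and*
$$\big(|z|-(1+2\kappa)hb\big)_+\le|z^+|\le\big(|z|-(1-2\kappa)hb\big)_+.$$

**Proof.** By symmetry take $z\ge0$. Since $z+hf\ge-hb$, we have $z^+\ge0$. Also $z^+\ge z+hf-hb$, which gives the lower bound. If $z^+>0$, then
$$z^++hP'(z^+)=z+hf\le z+hP'(z).$$
Hence $z^+\le z$ and $P'(z^+)\ge(1-\kappa)b$. The equality now gives the upper bound. ∎

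The next lemma is the main estimate. It combines a time-weighted energy inequality, a device familiar from proximal gradient analysis (Beck & Teboulle, 2009), with the time-summed recursion, as in negative-norm estimates for parabolic equations.

**Lemma A.2.** *Let $\theta_k\in\mathbb R^S$ have all entries at least $(a+1)b$ in absolute value, and let $g_k\in\mathbb R^N$ satisfy $\|g_k\|_\infty\le b/10$. Suppose that*
$$v_{k+1}=T\big((\theta_{k+1},hg_k)+Mv_k\big)-(\theta_{k+1},0),\tag{A1}$$
*and that $\Phi:=\Phi(v_0)\le10^{-5}b^2$. Put $K=\lfloor d\rfloor$. Then $\|v_k\|_\infty\le b/20$ for all $k$, $\|v_K\|^2\le32\Phi$, and*
$$h\sum_{k>K}\big(0.85\,b\|v_{k,N}\|_1+\|v_k\|_\Sigma^2\big)\le16\Phi.\tag{A2}$$
*In particular, $v_k\to0$.*

**Proof.** Call $k$ *good* if $\|Mv_k\|_\infty\le b/20$, and put $e_k=Mv_{k-1}-v_k$. If $k-1$ is good, then $e_{k,S}=0$, and Lemma A.1 gives $\|v_k\|_\infty\le b/20$. Since $P'\ge0.95b$ on $[0,b/20]$, we then have
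$$|e_{k,j}|\le1.1\,hb,\qquad e_{k,j}v_{k,j}\ge0.85\,hb|v_{k,j}|\qquad(j\in N).\tag{A3}$$
Suppose that $0\le m\le K$ and that all indices below $m$ are good. We show that $m$ is good.

*Energy.* For $1\le k\le m$, we have $0\le v_k'e_k=v_k'Mv_{k-1}-\|v_k\|^2$. Thus $\|v_k\|\le\|v_{k-1}\|$. Using $2v_k'Mv_{k-1}\le\|v_k\|_M^2+\|v_{k-1}\|_M^2$, we also get
$$0.85\,hb\|v_{k,N}\|_1+\|v_k\|_A^2\le\tfrac12\big(\|v_{k-1}\|_M^2-\|v_k\|_M^2\big).\tag{A4}$$
Multiplying by $k$ and summing yields
$$0.85\,hb\sum_{k=0}^mk\|v_{k,N}\|_1\le\tfrac12\sum_{k=0}^m\|v_k\|_M^2.\tag{A5}$$

*The summed recursion.* Put $V_k=v_0+\dots+v_k$ and $V_{-1}=0$. Then
$$v_k+AV_{k-1}=v_0-\sum_{i=1}^ke_i.$$
Define $u_{k,j}=|v_{0,j}|$ for $j\in S$ and $u_{k,j}=(|v_{0,j}|-khb/6)_+$ for $j\in N$. Take the inner product of the last display with $v_k$ and sum over $0\le k\le m$. By (A3) and the identity
$$2v_k'AV_{k-1}=\|V_k\|_A^2-\|V_{k-1}\|_A^2-\|v_k\|_A^2,$$
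this gives
$$\tfrac12\sum\big(\|v_k\|^2+\|v_k\|_M^2\big)+\tfrac12\|V_m\|_A^2\le\sum\|v_k\|\|u_k\|+\big(1.1+\tfrac16\big)hb\sum k\|v_{k,N}\|_1.$$
Since $1.1+1/6<1.5\times0.85$, (A5) bounds the last term by
$$\tfrac34\sum\|v_k\|_M^2\le\tfrac12\sum\|v_k\|_M^2+\tfrac14\sum\|v_k\|^2.$$
With $s^2=\sum\|v_k\|^2$ and $Q=\sum\|u_k\|^2$, we obtain
$$\tfrac14s^2+\tfrac12\|V_m\|_A^2\le s\sqrt Q.$$
Hence $s^2\le16Q$ and $\|V_m\|_A^2\le2Q$. As $h(m+1)\le2$, comparison with an integral gives
$$hQ\le2\|v_{0,S}\|^2+h\|v_{0,N}\|^2+\sum_{j\in N}\int_0^\infty\big(|v_{0,j}|-tb/6\big)_+^2\,dt\le2\Phi.$$
By the Cauchy–Schwarz inequality and $A_{jj}=h$,
$$hs^2\le32\Phi,\qquad\|AV_m\|_\infty\le\sqrt h\,\|V_m\|_A\le2\sqrt\Phi.\tag{A6}$$
The second bound also holds at every earlier index.

*Individual coordinates.* Fix $j$. Let $l$ be the last index in $\{0,\dots,m\}$ with $v_{l,j}\le0$, or $l=0$ if there is none. For $l<i\le m$ we have $e_{i,j}\ge0$. Therefore
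$$(Mv_m)_j=v_{l,j}-\big(A(V_m-V_{l-1})\big)_j-\sum_{i=l+1}^me_{i,j}\le|v_{0,j}|+4\sqrt\Phi.$$
The same argument bounds $-(Mv_m)_j$. Now $|v_{0,j}|\le\max\{\Phi^{1/2},(b\Phi)^{1/3}\}\le0.022b$ and $4\sqrt\Phi\le0.013b$. So $m$ is good.

By induction, $0,\dots,K$ are good. Monotonicity of $\|v_k\|$, (A6) and $h(K+1)\ge1$ give $\|v_K\|^2\le32\Phi<(b/20)^2$. A good step does not increase the Euclidean norm, so all later indices are good too. Summing (A4) over $k>K$ proves (A2). Thus $v_{k,N}\to0$ and $Xv_k\to0$. Since $X_S$ has full column rank, $v_k\to0$. ∎

**Proof of Theorem 3.1.** The errors $v_k=\beta^{(k)}-\hat\beta^*$ satisfy (A1) with $\theta_k=\hat\beta_S^*$ and $g_k=g$. Lemma A.2 gives convergence and shows that no coordinate in $S$ vanishes.

The differences $D_k=F(\beta^{(k)})-F(\hat\beta^*)$ are non-increasing, and
$$D_k=\tfrac12\|v_k\|_\Sigma^2-g'v_{k,N}+\sum_{j\in N}P(|v_{k,j}|).$$
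Hence $\frac12\|v_k\|_\Sigma^2\le D_k\le\frac12\|v_k\|_\Sigma^2+1.1b\|v_{k,N}\|_1$, and (A2) gives $h\sum_{k>K}D_k\le21\Phi$. For $k\ge K+\lceil d\rceil$ it follows that $\|\Sigma v_k\|_\infty\le\|v_k\|_\Sigma\le\sqrt{42\Phi}$. From then on, all null scores are at most $b/4$ in absolute value. By Lemma A.1, the null coordinates vanish permanently within $\lceil d/10\rceil$ further steps. Finally, $K+\lceil d\rceil+\lceil d/10\rceil\le4d$. ∎

**Proof of Corollary 3.1.** The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$E|u'\varepsilon|^r\le C_r\|u\|^rE|\varepsilon_1|^r\qquad(u\in\mathbb R^n).\tag{A7}$$
Each $g_j$ has the form $u'\varepsilon$ with $\|u\|\le n^{-1/2}$, so $\|g\|_\infty=o_P(b)$. Also $E\|\hat\beta^*-\beta\|^2\le p_1E\varepsilon_1^2/\{n\lambda_{\min}(\Sigma_{SS})\}=o(b^2)$. The hypotheses of Theorem 3.1 therefore hold with probability tending to one. ∎

Both lower bounds push a pair of correlated variables into a region that OEM cannot leave. Nearly collinear pairs were used to create bad local minima by Zhang, Wainwright, and Jordan (2017).

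**Lemma A.3.** *Let $B\ge(a+1)b$ and $0<\eta\le b/(8B)$. Consider two variables with true coefficients $(-B,0)$, whose Gram matrix $\Gamma$ has off-diagonal entry $-(1-2\eta)$. Let $t_k\in\mathbb R^2$ be their iterate minus the truth, with $\|t_0\|_\infty\le B$. Write their score as $-\Gamma t_k+\phi_k\mathbf 1+\omega_k$, where $\phi_k$ is a scalar.*

*(i) If $\|\omega_i\|_\infty\le b/4$ for $i<k$, then $\|t_k\|_\infty\le b/\eta+h\sum_{i<k}|\phi_i|$.*

*(ii) Put $L=\lceil d\rceil$. Suppose that $\|\omega_k\|_\infty\le b/4$ for all $k$, that $\phi_k\ge0$ for $k\ge L$, and that*
$$h\sum_{k<L}(1-2\eta h)^{L-1-k}\phi_k\ge4B.\tag{A8}$$
*Then the second coefficient exceeds $ab$ for all $k\ge L$.*

**Proof.** The matrix $I-h\Gamma$ has non-negative entries and row sums $1-2\eta h$. Whenever $\|\omega_k\|_\infty\le b/4$,
$$t_{k+1}=(I-h\Gamma)t_k+h\phi_k\mathbf 1+h\rho_k,\qquad\|\rho_k\|_\infty\le5b/4.$$
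Part (i) follows by induction.

In (ii), $hL\le2$, so both entries of $t_L$ are at least $4B-B-5b/2\ge B$. It remains to show that the region $t\ge(B,B-b/2)$ is invariant for $k\ge L$. The update is non-decreasing in $t_k$ and in $\phi_k\mathbf 1+\omega_k$, and the entries of the latter are at least $-b/4$. So it suffices to examine the corner, where the coefficients are $(0,B-b/2)$. There the two scores are at least
$$-2\eta B-b/2-b/4\ge-b\qquad\text{and}\qquad b/4-2\eta B\ge0.$$
Since $B-b/2>ab$, neither coefficient decreases. ∎

The weights in (A8) lie in $[1-2\eta,1]\subset[7/8,1]$.

**Proof of Theorem 3.2.** Put $B=(a+1)b$ and $\eta=b/(8B)$. We use the Gram matrix
$$\Sigma=\begin{pmatrix}G&-w\mathbf 1'\\-\mathbf 1w'&\Gamma\end{pmatrix},$$
where $G$ will be a correlation matrix with eigenvalues in $[1/2,1+d/20]$, and $w'G^{-1}w\le\eta/4$. Since $\|t\|_\Gamma^2\ge\eta(\mathbf 1't)^2$, we have $2|w'x||\mathbf 1't|\le\|x\|_G\|t\|_\Gamma$. Thus $\Sigma$ lies between $1/2$ and $3/2$ times $\operatorname{diag}(G,\Gamma)$, and its eigenvalues lie in $[\eta,d]$. It is realised by a standardised design for every $n\ge p+2$.

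Let $z_k$ be the error in the first $p$ coordinates at step $k$. Their score is $-Gz_k+w\mathbf 1't_k$. Below, $C$ is taken sufficiently large in terms of $a$.

*Case 1: $\Psi:=\|z_S\|^2\ge Cb^2/2$.* Take
$$G=I,\qquad\mu=100B/\Psi,\qquad w=\mu(z_S,0),\qquad\phi_k=100B(1-h)^k.$$
Both $\mu B$ and $w'w$ are $O(1/C)$. We claim that $z_{k,S}=c_kz_S$ with $|c_k-(1-h)^k|\le216\mu B$.

If this holds up to step $k$, then $\|\omega_i\|_\infty\le21600\mu B^2\le b/4$ for $i\le k$. Lemma A.3(i) gives $\|t_k\|_\infty\le108B$. The gradient step produces $c_{k+1}=(1-h)c_k+h\mu\mathbf 1't_k$, which satisfies the claimed bound. Since $|c_{k+1}|\le2$, the map $T$ leaves these coordinates unchanged. This proves the claim.

The left side of (A8) is at least $\frac78(1-e^{-1})100B>4B$, so Lemma A.3(ii) applies.

*Case 2: $\sum_{j\in N}z_j^2(h+|z_j|/b)\ge Cb^2/2$.* For $\ell\ge0$ put
$$\delta_\ell=2^{-\ell}b/20,\quad J_\ell=\{j\in N:\delta_\ell/2<|z_j|\le\delta_\ell\},\quad m_\ell=|J_\ell|,\quad\tau_\ell=h+\delta_\ell/b.$$
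Call $J_\ell$ large if $m_\ell\tau_\ell\ge1$. The other classes contribute at most $\sum\delta_\ell^2<b^2$ to $\Phi(z)$. Hence
$$\Psi:=\sum_{\text{large}}m_\ell\delta_\ell^2\tau_\ell\ge(C/2-1)b^2.$$
Put $\mu=100B/\Psi$. For $i\ne j$ in the same large class $J_\ell$, and for each $j$ in that class, set
$$G_{ij}=\frac{\operatorname{sign}(z_iz_j)}{20m_\ell\tau_\ell},\qquad w_j=\mu\delta_\ell\operatorname{sign}(z_j).$$
All other entries of $w$, and all other off-diagonal entries of $G$, are zero. The eigenvalues of $G$ lie in $[19/20,1+d/20]$. On each large class, $w$ is an eigenvector with eigenvalue at least $1/(20\tau_\ell)$. Therefore $w'G^{-1}w\le20\mu^2\Psi\le\eta/4$.

Take $\phi_k=w'z_k$ and $\omega_k=0$. Suppose that all scores in large classes are at most $b/4$ in absolute value before step $k$. By Lemma A.1, these coordinates do not change sign, and for $i\le k$,
$$(|z_j|-3ihb/2)_+\le|z_{i,j}|\le(|z_j|-ihb/2)_+.\tag{A9}$$
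Thus $h\sum_{i\le k}|z_{i,j}|\le\delta_\ell\tau_\ell$, and so $h\sum_{i\le k}|\phi_i|\le\mu\Psi=100B$. Lemma A.3(i) gives $\|t_k\|_\infty\le108B$. The score of $j\in J_\ell$ at step $k$ is then bounded by
$$\delta_\ell+\delta_\ell/(20\tau_\ell)+216B\mu\delta_\ell\le3b/20.$$
By induction, (A9) holds at every step. In particular $\phi_k\ge0$ always, and $\phi_k=0$ for $k\ge L$. Moreover,
$$h\sum_k|z_{k,j}|\ge\max\{h|z_j|,\ z_j^2/(3b)\}\ge\delta_\ell\tau_\ell/16.$$
The left side of (A8) is at least $\frac78\cdot\frac{100}{16}B>4B$, and Lemma A.3(ii) applies again. ∎

**Proof of Theorem 4.1.** Put $\delta=(E|\varepsilon_1|^r)^{1/r}(n\gamma_p)^{-1/2}$ and $\pi=p(\delta/b)^r$. Constants depend only on $a$ and $r$. Call an event *likely* if its complement has probability at most $C\pi$. Let $c\in(0,1)$ be a small constant, chosen below.

By (A7), each coordinate of $\beta^{(0)}-\beta$, $\hat\beta^*-\beta$ and $g$ has $L^r$ norm at most $C\delta$. Hence it is likely that
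$$\|\beta^{(0)}-\beta\|_r\le cb,\qquad\|\hat\beta^*-\beta\|_\infty\le b/2,\qquad\|g\|_\infty\le b/20.$$
The score vanishes at OLS, so $\beta^{(1)}=T(\beta^{(0)})$. On the above event $\beta_S^{(1)}=\beta_S^{(0)}$. A null coordinate does not grow in this step, and it survives only if $|\beta^{(0)}_j|>hb$. Thus $v_0:=(0,\beta_N^{(1)})$ satisfies
$$\Phi(v_0)\le2\|\beta_N^{(0)}\|_3^3/b\le2c^3b^2.$$

Define $\xi=\beta_S^{(0)}-\hat\beta_S^*$, $W=I-h\Sigma_{SS}$ and
$$\theta_k=\hat\beta_S^*+W^k\xi,\qquad g_k=g-\Sigma_{NS}W^k\xi.$$
Then $\theta_k\to\hat\beta_S^*$, and $v_k=\beta^{(k+1)}-(\theta_k,0)$ satisfies (A1). By (A7), $E|u'\xi|^r\le C\delta^r\|u\|^r$ for fixed $u$. Standardisation gives
$$\|W^k\Sigma_{Sj}\|^2\le\max_{0\le\lambda\le d}\lambda(1-\lambda/d)^{2k}\le d/(2k+1).\tag{A10}$$

*Uniformity in $k$.* We use Billingsley (1999, Theorem 10.2) in the following form. Suppose that $r>2$, that $s_k\ge0$ is non-increasing, and that $E|Y_k-Y_l|^r\le(s_k-s_l)^{r/2}$ for $k<l$. Then $\Pr(\sup_k|Y_k-Y_0|>x)\le C_rs_0^{r/2}x^{-r}$.

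The eigenvalues of $W$ lie in $[0,1)$, so $\|W^ku-W^lu\|^2\le\|W^ku\|^2-\|W^lu\|^2$ for $k<l$. Consequently,
$$\Pr\Big(\sup_k|u'W^k\xi|>x\Big)\le C(\delta\|u\|/x)^r.$$
Apply this to the coordinate vectors and to $u=W^K\Sigma_{Sj}$, $j\in N$, where $K=\lfloor d\rfloor$. The latter vectors have norm at most one by (A10). It is therefore likely that
$$\min_j|\theta_{k,j}|\ge(a+1)b\quad(k\ge0),\qquad\|g_k\|_\infty\le b/10\quad(k\ge K).\tag{A11}$$

*The first $K$ steps.* Obtain $\tilde g_k$ by clipping the entries of $g_k$ to $[-b/10,b/10]$. For $k<K$, (A10) gives
$$E\|g_k-\tilde g_k\|^2\le(10/b)^{r-2}E\|g_k\|_r^r\le Cb^2\pi\{d/(k+1)\}^{r/2}.$$
Since $r/4<1$, Minkowski's inequality bounds the $L^2$ norm of $h\sum_{k<K}\|g_k-\tilde g_k\|$ by $Cb\sqrt\pi$. So it is likely that this sum is at most $cb$.

Work on the intersection of these likely events. Let $\tilde v_k$ solve (A1) with $\tilde g_k$ in place of $g_k$ and $\tilde v_0=v_0$. For small $c$, Lemma A.2 gives $\|\tilde v_K\|\le8c^{3/2}b$. The Lipschitz property of $T$ gives
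$$\|v_K-\tilde v_K\|\le(1-h/\bar a)^{-K}cb\le\frac{\bar a}{\bar a-1}\,cb.$$
Choose $c$ so small that $\|v_K\|\le10^{-3}b$. Then $\Phi(v_K)\le2\|v_K\|^2\le10^{-5}b^2$. By (A11), Lemma A.2 applies from step $K$ onward, and $v_k\to0$. ∎

For Theorem 4.2 we may rescale, and if necessary replace $(X,y)$ by $(-X,-y)$. Assume from now on that $E\varepsilon_1^2=1$, $E|\varepsilon_1|^3<\infty$ and $\nu:=E(\varepsilon_1|\varepsilon_1|)>0$.

**Lemma A.4.** *There is $\kappa\in(0,1/8]$, depending only on $\nu$, with the following property. Let $0<\gamma\le\kappa^2$ and $\delta=(n\gamma)^{-1/2}$. Suppose that*
$$\delta/\kappa\le b_0\le B/(a+1),\qquad\eta:=\kappa b_0/B\ge\gamma,$$
*and put $m=\lceil\{B/(\kappa\delta)\}^3\rceil$. If $n\ge2m+3$, there are $2m+2$ standardised columns, supported on $2m+3$ rows, with smallest Gram eigenvalue at least $\gamma$ and one non-zero coefficient $-B$, for which the following holds.*

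*Let $R$ be the maximum of 1 and the $|\varepsilon_i|$ on these rows. Outside an event of probability $O(m^{-1/2})$, OEM started at OLS keeps a null coefficient above $ab$ for all $k\ge d$. This holds simultaneously for all $d\ge m^{1/3}$ and all $b\in[b_0,2b_0]$ with $R\delta/\kappa\le b\le B/(a+1)$.*

**Proof.** Put $\alpha^2=\kappa b_0/(m\delta)\le\kappa^4$. Take distinct coordinate vectors $e_0,e,\tilde e,e_j,\tilde e_j$ of $\mathbb R^n$, $1\le j\le m$. The columns are $\sqrt n$ times
$$\pm\sqrt{1-\eta}\,\tilde e+\sqrt{\eta/2}\,(e+e_0)\qquad\text{and}\qquad\pm\sqrt{1-\gamma-\alpha^2}\,\tilde e_j+\sqrt\gamma\,e_j-\alpha e_0.$$
The first two form the pair of Lemma A.3, with coefficients $(-B,0)$. The other $2m$ are null, and we call them *drivers*. Each driver has correlation $-w$ with each member of the pair, where
$$w=\alpha\sqrt{\eta/2}=\kappa b_0(2m\delta B)^{-1/2}.$$
Deleting row $e_0$ leaves $2\times2$ blocks whose Gram eigenvalues are $\eta$, $2(1-\eta)$, $2\gamma$ and $2(1-\gamma-\alpha^2)$. This proves the eigenvalue bound.

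*The initial error.* Without row $e_0$, the OLS estimates of the $j$th two drivers would be $(\delta/2)(\varepsilon_j\pm\vartheta\tilde\varepsilon_j)$. Here $\varepsilon_j$ and $\tilde\varepsilon_j$ are the errors in rows $e_j$ and $\tilde e_j$, and $\vartheta=\{\gamma/(1-\gamma-\alpha^2)\}^{1/2}\le2\kappa$.

By the Sherman–Morrison formula, restoring the row changes OLS by a random multiple of a fixed vector whose driver entries are all equal. By the Gauss–Markov theorem, this change has covariance at most $\delta^2I$. That covariance has rank at most one, so the common change $\chi$ in the drivers satisfies $2mE\chi^2\le\delta^2$.

Consider the event on which $|\chi|\le\kappa\delta$, $\|t_0\|_\infty\le B$, and the averages of $\varepsilon_j^2$, $\tilde\varepsilon_j^2$ and $\varepsilon_j|\varepsilon_j|$ are within $\kappa$ of their means. Its complement has probability $O(m^{-1/2})$. For the first two conditions use Chebyshev's inequality, noting that each entry of $t_0$ has variance at most $\delta^2$. For the averages use the inequality $E|\sum Y_j|^{3/2}\le2\sum E|Y_j|^{3/2}$ for independent centred variables (von Bahr & Esseen, 1965).

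Work on this event. In the rest of the proof, implied constants are absolute. The initial driver vector $z$ satisfies
$$\|z\|_\infty\le R\delta\le\kappa b,\qquad\|z\|_1=O(m\delta),\qquad\|z\|^2=O(m\delta^2),$$
$$\sum_iz_i|z_i|=m\delta^2\{\nu/2+O(\kappa)\}.$$
We also have $h\le\kappa\delta/b$ and
$$H:=wm\delta^2/b\asymp\kappa^{-1/2}B.$$

*The trajectory.* Let $z_k$ be the driver vector at step $k$, and put $\phi_k=w\mathbf 1'z_k$. Every column has three non-zero entries, so $\|X'\varepsilon/n\|_\infty\le2R\delta\le2\kappa b$. In particular, $\|\omega_k\|_\infty\le b/4$ in Lemma A.3.

Suppose that all driver scores are at most $b/4$ in absolute value before step $k$. Lemma A.1 gives $|z_{l,i}|\le(|z_i|-lhb/2)_+$ for $l\le k$. Hence
$$h\sum_{l\le k}|\phi_l|\le w\big(h\|z\|_1+\|z\|^2/b\big)=O(H),$$
and Lemma A.3(i) gives $\|t_k\|_\infty=O(B/\kappa)$. Each driver score at step $k$ is then bounded by
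$$2\kappa b+2\|z\|_\infty+\alpha^2\|z\|_1+2w\|t_k\|_\infty=O(\kappa b).$$
For the last term we used $wB/\kappa\le b\{B/(m\delta)\}^{1/2}\le\kappa^{3/2}b$. For small $\kappa$, induction shows that the bound $O(\kappa b)$ holds at every step.

By Lemma A.1, each driver therefore moves towards zero by $\{1+O(\kappa)\}hb$ per step until it arrives, and then stays there. All drivers have vanished by step $L=\lceil d\rceil$. The weights in (A8) are $1+O(\kappa)$, so the left side of (A8) equals
$$w\sum_i\Big\{\frac{z_i|z_i|}{2b}+O\Big(\frac{\kappa z_i^2}{b}+h|z_i|\Big)\Big\}=H\{\nu/4+O(\kappa)\}.$$
This exceeds $4B$ when $\kappa$ is small enough. Lemma A.3(ii) completes the proof. ∎

**Proof of Theorem 4.2.** We place blocks of columns on disjoint sets of rows, so that OLS and OEM decouple across blocks. In both parts, one block consists of $\lfloor p/2\rfloor$ null columns with common correlation $1/2$. It ensures that $d\ge\gamma_1\ge p/4$. Columns not otherwise specified are null and orthogonal. In total, $p+O(\log p)\le n$ rows are used.

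(i) Use one block from Lemma A.4, with $b_0=b$, $B=(a+2)b$ and $\gamma=\min\{\kappa^2,\kappa/(a+2)\}$. Then $m\asymp(\sqrt n\,b)^3\to\infty$, and $m\le p/8$ if $c$ is small. In particular $d\ge m^{1/3}$. The finite third moment gives $R=o_P(m^{1/3})$, so $R\delta/\kappa\le b$ with probability tending to one. The lemma gives the assertion.

(ii) Put
$$\delta_*=(n\gamma_*)^{-1/2},\quad B=\max\{4s_n,\ p^{1/4}\delta_*\},\quad\delta=\kappa\delta_*/(4a),\quad\gamma=1/(n\delta^2).$$
Use one block from Lemma A.4 for each $b_0=2^\ell\delta/\kappa\le B/(a+1)$, $\ell\ge0$. Its hypotheses hold for large $n$, because $\gamma=O(p^{-1/3})$ and $\eta\ge\delta/B\gg p^{-1/3}$. There are $O(\log p)$ blocks, and $p^{3/4}\le m=o(p/\log p)$. They therefore occupy $o(p)$ rows and columns, and their conclusions hold together with probability tending to one.

Let $R$ now be the maximum of 1 and the absolute errors over all these blocks. Three ranges of $b$ cover all cases.

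*The range $R\delta/\kappa\le b\le B/(a+1)$.* One block has $b\in[b_0,2b_0]$, and OEM fails on that block.

*The range $b<R\delta/\kappa$.* Add $\lfloor p/8\rfloor$ null pairs of the form $\sqrt n(\pm\sqrt{1-\gamma_*}\,\tilde e+\sqrt{\gamma_*}\,e)$, each on two new rows. The OLS estimates of the $i$th pair are
$$(\delta_*/2)\big\{\varepsilon_i\pm\sqrt{\gamma_*/(1-\gamma_*)}\,\tilde\varepsilon_i\big\}.$$
Consider the pair with the largest $|\varepsilon_i|$. The blocks defining $R$ have $o(p)$ rows, and $\Pr(|\varepsilon_1|\ge1)>0$. By exchangeability, this largest value is at least $R$ with probability tending to one. The corresponding $\tilde\varepsilon_i$ is $O_P(1)$ by independence. With probability tending to one, both estimates are therefore at least $R\delta_*/4=aR\delta/\kappa>ab$ in absolute value. Their score is zero, so OEM never moves them.

*The range $b>B/(a+1)$.* Add one orthogonal column with coefficient $B/4$. With probability tending to one, its oracle estimate lies in $(0,B/2)\subset(0,ab)$. Then $\hat\beta^*$ is not a fixed point of the continuous map (4), so it cannot be the limit.

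The assembled design has $\gamma_p\ge\gamma_*$, $p_1=O(\log p)$ and $\beta_{\min}=B/4\ge s_n$. None of the events used depends on $b$ or $d$, which proves (ii). ∎
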